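# Learning in Any Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** An *optimizing learner*, in Richardson's sense, responds to an observation by climbing the Fisher gradient of its degree of belief. When degrees of belief are linear, this is Bayes' rule, and the order of observations is irrelevant. We ask whether any other optimizing learner is insensitive to order. Suppose there are at least three worlds, and the observations are rich enough to distinguish nearby belief states. We prove that order-independence forces Bayes' rule if degrees of belief are infinitely differentiable on the closed simplex. No finite number of derivatives suffices: for every $k$ we construct a non-Bayesian order-independent learner of class $C^k$. Finally, we show that every order-independent learner of class $C^3$ is given by one soliton formula with finitely many parameters.

## 1 Introduction

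Must a learner that is indifferent to the order of its evidence be Bayesian? Richardson (2025) gives a framework in which this question is precise. His optimizing learners hold a probability $P$, assign each observation $\phi$ a degree of belief $\mathit{Bel}_\phi(P)$, and learn $\phi$ with confidence $t$ by following the Fisher gradient of $\mathit{Bel}_\phi$ for time $t$. The first two examples below are his.

**Example 1.** If $\mathit{Bel}_\phi(P)=\mathbb E_P[V_\phi]$, the posterior is proportional to $Pe^{tV_\phi}$. This *Boltzmann learner* applies Bayes' rule with a tempered likelihood, and its updates commute. □

**Example 2.** If $\mathit{Bel}_A(P)=\log P(A)$ for events $A$, the posterior is $e^{-t}P+(1-e^{-t})(P|A)$. Exchanging an observation of $A$ with one of $\neg A$ changes the final probability of $A$ by $(1-e^{-t})^2$. □

One might guess that every nonlinear degree of belief creates such an effect. That is false.

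**Example 3.** On two worlds, fix a smooth $f$ with $f'>0$, and let each $\mathit{Bel}_\phi$ be an affine function of $f(P_1)$. All updates follow one flow, so they commute. On three worlds, the gradients of $P_3$ and $(P_1+P_2)f\big(P_1/(P_1+P_2)\big)$ commute too. Unless $f$ is affine, however, the second function is not differentiable where $P_3=1$. □

So the answer depends on how a learner behaves as it comes close to ruling worlds out.

Earlier work leaves this question open. Wagner (2002) shows that Jeffrey updates commute when evidence is described by Bayes factors. Cripps (2018) shows that divisible updating rules are Bayesian after a change of coordinates, and Li et al. (2022) identify commuting gradient flows with mirror descent. These results do not say which changes of coordinates the Fisher geometry permits. A recent preprint (arXiv:2612.28764) fixes the loss to be log loss, varies the statistical model, and finds that order-invariance forces an exponential family. Here the model is the full simplex, and the loss is unknown.

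Geometrically, we are asking which dually flat structures the Fisher metric admits. Such structures are generally far from unique (Kito, 1999; Khan and Zhang, 2021). In constant curvature they are governed by the WDVV equations, whose local solutions depend on arbitrary functions (Totaro, 2004; Vollmer, 2025). Our results are global.

**Contributions.** Section 2 states our assumptions. Section 3 shows that smooth order-independent learners are Bayesian. Section 4 shows that this fails at every finite order of differentiability, and gives a formula for all the exceptions of class $C^3$. Proofs are in the appendix.

## 2 A Formal Model of Order-Independent Learning

Let $\Delta$ be the closed simplex of probabilities on $W=\{1,\dots,n\}$, and let $\Phi$ be a set of observations. For $2\le k\le\infty$, a *$C^k$ learner* is a family of functions $\mathit{Bel}_\phi\in C^k(\Delta)$, with derivatives continuous up to the boundary. Its update $\mathit{Lrn}^t_\phi$ is the time-$t$ flow of the Fisher gradient,
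$$\dot P_i=P_i\Big(\partial_i\mathit{Bel}_\phi-\sum_jP_j\,\partial_j\mathit{Bel}_\phi\Big).$$

**Order.** The property of interest is the following.

**[O]** $\mathit{Lrn}_\phi^t\circ\mathit{Lrn}_{\phi'}^{t'}=\mathit{Lrn}_{\phi'}^{t'}\circ\mathit{Lrn}_\phi^t$ for all $\phi,\phi'\in\Phi$ and $t,t'\in[0,\infty)$.

**Richness.** A learner with one observation satisfies O trivially. We therefore ask that degrees of belief determine the belief state to first order.

**[R]** At every $P\in\Delta$, including boundary points, the differentials of the functions $\mathit{Bel}_\phi$ span a space of dimension $n-1$.

For instance, R holds if $\Phi$ consists of all events and $\mathit{Bel}_A(P)=g(P(A))$ with $g'>0$ on $[0,1]$.

We call a learner *Bayesian* if it has the form in Example 1. Thus Bayes' rule must apply to $P$ itself, the probability that defines the geometry. Richardson's definition also allows belief states to be relabeled first, which would hide the distinction we study.

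## 3 Smoothness and Bayes

On two worlds, Example 3 allows an arbitrary distortion $f$. A third world ties these distortions together. Given worlds $i\ne j$, choose a $\mathit{Bel}_\phi$ that is nonconstant on the edge $P=re_i+(1-r)e_j$. Rescale it affinely to a function $f_{ij}(r)$ with $f_{ij}(0)=0$ and $f_{ij}(1)=1$. The *distortion* of the edge is
$$\delta_{ij}=-\int_0^1\log f_{ij}'(r)\,dr .$$

**Proposition 1.** *Let $n\ge3$. For a $C^3$ learner satisfying O and R, the distortion is well defined and has the same value $\delta\ge0$ on every edge. The learner is Bayesian if and only if $\delta=0$.*

In particular, a learner that is Bayesian about one pair of worlds is Bayesian about everything.

**Theorem 2.** *Let $n\ge3$. A $C^\infty$ learner satisfying R satisfies O if and only if it is Bayesian.*

The proof attaches to the learner a holomorphic function $a(s)$, analogous to the scattering coefficient of a potential. As in the trace formulas of Zakharov and Faddeev (1971), $\delta$ is a sum over the zeros of $a$. Smoothness confines those zeros to $\{\frac32,\frac52,\dots\}$, where each would contribute a negative amount. Since $\delta\ge0$, there are none.

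## 4 Solitons

Complex zeros can contribute positively, and they do occur. To describe the resulting learners, define a *datum* to be a real $q\times q$ matrix $\Lambda$, with $q\ge0$, and vectors $b_1,\dots,b_n\in\mathbb R^q$. The eigenvalues of $\Lambda$ must have positive real part and differ from $\frac12$, and
$$\Sigma(u)=\sum_{i=1}^n\int_{-\infty}^{u_i}e^{r\Lambda}b_ib_i^{\mathsf T}e^{r\Lambda^{\mathsf T}}dr$$
must be invertible for all $u\in\mathbb R^n$. Let $B$ have columns $B_i=e^{u_i\Lambda}b_i$, and put
$$M(u,s)=I-B^{\mathsf T}\Sigma^{-1}(s+\Lambda)^{-1}B,\qquad \Psi(u,s)=M(u,s)\operatorname{diag}(e^{su_j}),$$
$$H=\Psi(u,\tfrac12)\mathbf 1,\qquad z=\Psi(u,0)^{\mathsf T}H,\qquad T=\Psi(u,\tfrac12)^{\mathsf T}H.$$
The datum is *regular* if $u\mapsto z$ is a diffeomorphism onto $(0,\infty)^n$. We then regard $T$ as a function of $p=(z_1^2,\dots,z_n^2)$. For $q=0$ we get $T(p)=p$, the Bayesian case.

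The matrix $M$ is a rational dressing factor from soliton theory (Zakharov and Shabat, 1979). Its use in generating orthogonal coordinate systems is known; see Terng and Wang (2008). What we add is that some data fit the closed simplex, and that no other learners do.

**Theorem 3.** *For all $n\ge2$ and finite $k\ge2$, there is a $C^k$ diffeomorphism $T$ of $\Delta$ such that the learner $\mathit{Bel}_A(P)=T(P)(A)$, $A\subseteq W$, satisfies O and R but is not Bayesian. The map $T$ preserves supports, commutes with permutations of $W$, and is real-analytic in the interior. Full-confidence limits exist, and give $A$ probability $1$ whenever $P(A)>0$.*

**Theorem 4.** *Let $n\ge3$. For every $C^3$ learner satisfying O and R, there is a regular datum such that each $\mathit{Bel}_\phi$ is a linear combination of $T_1,\dots,T_n$ on the interior of $\Delta$. Conversely, for every regular datum, the Fisher gradients of $T_1,\dots,T_n$ commute there.*

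Thus three derivatives on the closed simplex imply analyticity in its interior. The arbitrary function of Example 3 gives way to finitely many numbers.

## 5 Conclusion

On three or more worlds, every smooth, rich, non-Bayesian optimizing learner is sensitive to order. Learners with finitely many derivatives can avoid this, but from class $C^3$ onward they must be solitons.

Two questions remain. We have not determined exactly which data are regular and extend to the boundary. Our arguments also use R at boundary points, and we do not know whether richness in the interior suffices for Theorem 2.

## A Proofs of Main Results

Except in A.4, we assume $n\ge3$ and fix a $C^k$ learner, $k\ge3$, satisfying O and R. Passing to a flat cone is a known device (Totaro, 2004). The spectral parameter $s$ and the local coordinates $u_j$ below are standard for the WDVV equations (Dubrovin, 1992). The work lies in controlling them at the boundary.

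### A.1 Coordinates on the Cone

Let $K=[0,\infty)^n\setminus\{0\}$, with interior $K^\circ$ and facets $K_j=\{p\in K:p_j=0\}$. Since $n\ge3$, **any two facets meet**. Write $|p|=\sum p_i$, $D=\operatorname{diag}(p)$ and $E_j=e_je_j^{\mathsf T}$.

Let $\mathcal B$ be the span of $|p|$ and the functions $|p|\,\mathit{Bel}_\phi(p/|p|)$. For $F\in\mathcal B$, let $F'$ be its column of partial derivatives and $F''$ its Hessian. Homogeneity gives $p^{\mathsf T}F'=F$ and $F''p=0$. By R, the vectors $F'(p)$ span $\mathbb R^n$ at every $p\in K$.

The field $Y_F=DF'$ is the gradient of $F$ for the metric $\sum dp_i^2/p_i$. Under $p\mapsto p/|p|$ it projects to the Fisher gradient of $F|_\Delta$. Moreover, $[Y_F,Y_G]\,|p|=Y_FG-Y_GF=0$. So O is equivalent to $[Y_F,Y_G]=0$, that is,
$$F''DG'=G''DF'\qquad(F,G\in\mathcal B).\tag{1}$$

**Lemma 5.** *For every $p\in K$, the map $F\mapsto F'(p)$ is a bijection $\mathcal B\to\mathbb R^n$. There is a basis $F_1,\dots,F_n$ of $\mathcal B$ with $F_j'=e_j$ and $F_j=0$ on $K_j$. The function $f(r)=F_1(r,1-r,0,\dots,0)$ satisfies $f(0)=0$, $f'(0)=1$ and $f'>0$, and every $F\in\mathcal B$ is an affine function of $f$ on this edge. The matrix $A=(F_1'\ \cdots\ F_n')$ has $\det A(e_1)=f(1)$.*

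*Proof.* By (1), along a trajectory of $Y_G$ the vector $F'$ solves the linear equation $\dot x=G''Dx$. The fields $Y_G$ span the tangent spaces of each open face, so their trajectories connect any two points of that face.

Since $x=0$ is a solution, $F'(p)=0$ at one interior point implies $F=0$. Hence $\dim\mathcal B=n$, which gives the first claim. On $K_j$, the constant $x=e_j$ is a solution. Choose $F_j$ with $F_j'=e_j$ at one point of the open facet. Then $F_j'=e_j$ throughout $K_j$, and $F_j=p^{\mathsf T}F_j'=0$ there.

Evaluating derivatives at $e_2$ shows that $F_1,|p|,F_3,\dots,F_n$ is a basis. Its Jacobian determinant on the edge is $\partial_1F_1-\partial_2F_1=f'$, which therefore never vanishes. The claims about $f$ follow. Finally, $A(e_1)$ has $j$th column $e_j$ for $j\ge2$, and upper left entry $F_1(e_1)=f(1)>0$. So $F_1,\dots,F_n$ is a basis. ∎

Define matrices of one-forms
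$$\Gamma=dA\,A^{-1}=\sum_l\Gamma_l\,dp_l,\qquad \Omega=D^{-1}dD+2D^{1/2}\Gamma D^{-1/2}.$$
Each $\Gamma_l$ is $C^{k-2}$ on all of $K$. By (1), $\Gamma(Y_F)=F''D$, so
$$\Omega(Y_F)=D^{1/2}L_FD^{-1/2},\qquad L_F:=\operatorname{diag}(F')+2F''D.\tag{2}$$
Thus $\Omega$ is symmetric. Also $d(D^{1/2}A)=\frac12\Omega D^{1/2}A$, which implies $d\Omega=\frac12\Omega\wedge\Omega$. The left side takes symmetric values and the right side antisymmetric ones. Therefore
$$d\Omega=0,\qquad \Omega\wedge\Omega=0.\tag{3}$$

**Lemma 6.** *There are $C^1$ maps $\xi_j:K\to\mathbb R^n$ and bounded $C^1$ functions $h_j$ on $K$ such that:*

1. *$\xi_j=e_j$ and $h_j=0$ on $K_j$.*
2. *The functions $u_j=\log p_j+h_j$ give a diffeomorphism $K^\circ\to\mathbb R^n$, and $\partial p/\partial u_j=D\xi_j$.*
3. *The unit vectors $o_j$ along $D^{1/2}\xi_j$ are orthonormal, and $\Omega=\sum_j\Pi_j\,du_j$ with $\Pi_j=o_jo_j^{\mathsf T}$.*
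4. *If $f(r)=r$, every $h_j$ vanishes on the face spanned by $e_1,e_2$.*

*Proof.* By (3) and continuity, the matrices $L_F$ commute on $K$. They satisfy $L_F\mathbf 1=F'$. We first show that at every $p\in K$ they have $n$ distinct real joint eigenvalues, regarded as linear functionals of $F$.

Let $S$ be the support of $p$. For $i\notin S$ we have $L_Fe_i=(\partial_iF)e_i$, so $L_F$ is block triangular. Its $S\times S$ blocks commute and are simultaneously symmetrizable. Their images of $\mathbf 1_S$ span $\mathbb R^S$, so their joint eigenspaces are lines. This gives $|S|$ distinct real joint eigenvalues, all vanishing on $F_i$ for $i\notin S$. The remaining ones are the functionals $\partial_i$, $i\notin S$, and $\partial_iF_l=\delta_{il}$ for $i,l\notin S$. So all $n$ are distinct.

Since $K$ is convex, the joint eigenvalues $\mu_j$ and their spectral projections can be labeled globally as $C^1$ functions. On $K_j$ one of them is $\partial_j$. Different facets give different labels, because the facets meet. So we may assume $\mu_j=\partial_j$ on $K_j$, and then $\mu_i(F_j)=\delta_{ij}$ there.

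Decompose $\mathbf 1=\sum_j\xi_j$ into joint eigenvectors. Then $F'=\sum_j\mu_j(F)\xi_j$. Hence the $\xi_j$ form a basis, and $\xi_j=e_j$ on $K_j$. On $K^\circ$, let $\alpha_j$ be the coframe dual to the vectors $D\xi_j$, so that $\alpha_j(Y_F)=\mu_j(F)$. By (2), the $o_j$ are orthonormal and $\Omega=\sum\Pi_j\alpha_j$. Since $\operatorname{tr}(\Pi_j\,d\Pi_l)=0$ for all $j,l$, we get $d\alpha_j=\operatorname{tr}(\Pi_j\,d\Omega)=0$.

Write $\alpha_j-d\log p_j=\sum_ic_{ji}\,d\log p_i$. Evaluation on $Y_F$ gives
$$\mu_j(F)-\partial_jF=\sum_ic_{ji}\,\partial_iF.$$
So $c_{ji}\in C^1(K)$, and $c_{ji}=0$ on $K_j$. Taking $F=F_i$ shows that $c_{ji}=0$ on $K_i$, so $c_{ji}/p_i$ is continuous on $K$. Taking $F=|p|$ gives $\sum_ic_{ji}=0$.

It follows that $\alpha_j-d\log p_j=dh_j$, where $h_j\in C^1(K)$ vanishes on $K_j$ and is scale-invariant, hence bounded. The map $u$ is then a proper local diffeomorphism to $\mathbb R^n$, and therefore a diffeomorphism.

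If $f(r)=r$, every $F\in\mathcal B$ is linear on the face spanned by $e_1,e_2$. There $L_F$ is triangular with diagonal $F'$. This face meets every $K_j$, so $\mu_j=\partial_j$ on it by continuity. Thus $c_{ji}=0$ and $h_j=0$ on the face. ∎

### A.2 The Scattering Function

By (3), the system
$$dv=s\,\Omega v\tag{4}$$
is integrable on $K^\circ$ for every $s\in\mathbb C$. Put $\lambda=s-\frac12$.

**Lemma 7.** *For $\operatorname{Re}s>-\frac12$, system (4) has solutions $v_j=p_j^{\lambda}D^{1/2}m_j$, where $m_j$ is holomorphic in $s$, is $C^{k-2}$ in $p\in K\setminus\mathbb Re_j$, and equals $e_j$ on $K_j$. At $s=0$ we have $m_j=e_j$, and at $s=\frac12$ we have $m_j=F_j'$.*

*Proof.* The substitution turns (4) into
$$dm=\big[\lambda(D^{-1}dD-I\,d\log p_j)+2s\Gamma\big]m.\tag{5}$$
Fix the other coordinates, not all zero, and write $r=p_j$. We solve the $dp_j$ component of (5) through
$$m(r)=e_j+2sr\int_0^1\big[E_j+\tau^\lambda(I-E_j)\big](\Gamma_jm)(\tau r)\,d\tau.\tag{6}$$
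Suppose $\operatorname{Re}\lambda\ge-\epsilon$, where $0\le\epsilon<1$. On compact sets, the $\nu$th term of the Neumann series is bounded by $C^\nu/\prod_{l=1}^\nu(l-\epsilon)$. The bracket in (6) does not depend on $p$, so derivatives in $p$ of any fixed order at most $k-2$ obey a bound of the same form. This gives a solution with the stated regularity. When $\operatorname{Re}\lambda\ge0$, the same estimate shows that a solution of the $dp_j$ equation tending to $0$ at $r=0$ vanishes identically.

For $l\ne j$, let $x=\partial_lm-(\lambda E_l/p_l+2s\Gamma_l)m$. By integrability, $x$ solves the $dp_j$ equation. It vanishes at $p_j=0$, because there $m=e_j$ and $\Gamma_le_j=\Gamma_lF_j'=\partial_lF_j'=0$. So $x=0$ for $\operatorname{Re}\lambda\ge0$, and for the remaining $s$ by analyticity. Thus $m$ solves (5). The two special values follow from (6). ∎

Let $w_j=e^{-su_j}v_j$ and $J=(w_1\ \cdots\ w_n)$. Since $m_j=e_j+O(p_j)$,
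$$w_j=e^{-sh_j}p_j^{-1/2}D^{1/2}m_j\longrightarrow e_j\quad\text{as $p$ tends to a point of $K_j$.}\tag{7}$$
Since $\operatorname{tr}\Omega=\sum du_j$, Liouville's formula shows that
$$a(s):=\det J=e^{-s\sum_jh_j}\det(m_1\ \cdots\ m_n)\tag{8}$$
does not depend on $p$. By continuity, the last expression is valid at every point of $K$ off the coordinate axes. We have $a(0)=1$ and $a(\frac12)>0$.

**Lemma 8.** *The matrix $J$ is unitary for imaginary $s$, and $|a(s)|\le1$ for $\operatorname{Re}s\ge0$. If $a\equiv1$, the learner is Bayesian.*

*Proof.* For imaginary $s$, the Hermitian products $\langle v_i,v_j\rangle$ are constant in $p$. Approaching a point of $K_i\cap K_j$ and using (7) shows that they equal $\delta_{ij}$.

Next, $\partial w_j/\partial u_j=-s(I-\Pi_j)w_j$, so
$$\frac{\partial}{\partial u_j}\|w_j\|^2=-2\operatorname{Re}s\,\|(I-\Pi_j)w_j\|^2.\tag{9}$$
Let $u_j\to-\infty$ with the other $u_i$ fixed. Since the $h_i$ are bounded, $p$ approaches a compact subset of $K_j$, and $\|w_j\|\to1$. Hence $\|w_j\|\le1$ for $\operatorname{Re}s\ge0$, and Hadamard's inequality gives $|a|\le1$.

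If $a\equiv1$, then $\|w_j\|\equiv1$ for $s>0$, so (9) gives $\Pi_jw_j=w_j$. Letting $s\to0$ yields $\Pi_j=E_j$. By (2), every $F''$ is diagonal. Since $F''p=0$, it vanishes. ∎

### A.3 Rigidity

**Proof of Proposition 1.** By Lemma 5 and Jensen's inequality, the distortion of the edge $\{1,2\}$ is well defined, and
$$\delta_{12}=\log\int_0^1f'-\int_0^1\log f'\ \ge\ 0,$$
with equality only for $f(r)=r$. We claim that
$$\delta_{12}=\log a(\tfrac12)-\tfrac12a'(0).\tag{10}$$
The right side does not depend on the labeling of the worlds, so this will show that all edges agree.

Evaluate (8) at $p=(1,\epsilon,0,\dots,0)$, and differentiate (6) at $s=0$. The terms involving $h_j$ cancel, leaving
$$\log a(\tfrac12)-\tfrac12a'(0)=\log\det A(p)-\sum_j\int_0^{p_j}(\Gamma_j)_{jj}\,dp_j.$$
As $\epsilon\to0$, the first term tends to $\log f(1)$, and the terms with $j\ge2$ tend to zero. Since $A$ is scale-invariant, the term with $j=1$ tends to the integral of the $(1,1)$ entry of $\Gamma$ along the edge.

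Let $\gamma\,dr$ be the first row of $\Gamma$ on the edge, so that $\gamma F'=\frac{d}{dr}\partial_1F$ for all $F\in\mathcal B$. Taking $F=F_j$ for $j\ge3$, and $F=|p|$, gives $\gamma=(\gamma_1,-\gamma_1,0,\dots,0)$. Taking $F=F_1$, for which $\partial_1F_1=f+(1-r)f'$, gives $\gamma_1=(1-r)f''/f'$. Since $f'(0)=1$, integration by parts gives $\int_0^1\gamma_1=\int_0^1\log f'$. This proves (10).

A Bayesian learner clearly has $\delta=0$. Conversely, suppose $\delta=0$, so that every $F$ is linear on the face spanned by $e_1,e_2$. On that face, the first two rows of $\Gamma_1$ and $\Gamma_2$ vanish. By (6), the matrix $(m_1\ \cdots\ m_n)$ is then triangular with unit diagonal. Lemma 6(4) and (8) give $a\equiv1$, and Lemma 8 finishes the proof. ∎

**Proof of Theorem 2.** Bayesian learners satisfy O. For the converse, take $k=\infty$, and suppose $a(s)=0$ with $\operatorname{Re}s>0$. The solutions $v_i$ are then linearly dependent, so
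$$\sum_ic_i\,p_i^\lambda m_i=0$$
for constants $c_i$ with some $c_j\ne0$.

Restrict to the line where $p_j=r$ and all other coordinates equal $1$. Because $n\ge3$, this line avoids the axes even at $r=0$. So every $m_i$ is $C^\infty$ on it. The $j$th component of the relation reads
$$r^\lambda=-\sum_{i\ne j}\frac{c_i\,(m_i)_j}{c_j\,(m_j)_j},$$
and $(m_j)_j=1$ at $r=0$. Thus $r^\lambda$ is $C^\infty$ at $0$, which forces $\lambda\in\{0,1,2,\dots\}$. Since $a(\frac12)\ne0$, every zero $\kappa$ of $a$ in the right half-plane lies in $\{\frac32,\frac52,\dots\}$.

We now use the factorization of inner functions (Garnett, 1981, Ch. II). If a function is bounded and holomorphic in the right half-plane, and extends holomorphically across the imaginary axis with modulus one, then it is the product of a unimodular constant, a factor $e^{-\tau s}$ with $\tau\ge0$, and the convergent Blaschke product of its zeros. By Lemma 8 and $a(0)=1$,
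$$a(s)=e^{-\tau s}\prod_\kappa\frac{\kappa-s}{\kappa+s},\qquad\sum_\kappa\frac1\kappa<\infty.$$
Substituting in (10),
$$\delta=\sum_\kappa\Big(\frac1\kappa-2\operatorname{artanh}\frac1{2\kappa}\Big)\le0.$$
By Proposition 1, $\delta=0$ and the learner is Bayesian. ∎

### A.4 The Non-Bayesian Learners

We first verify the dressing identities for an arbitrary datum. Here $\partial_l=\partial/\partial u_l$.

The definition of $\Sigma$ gives $BB^{\mathsf T}=(s+\Lambda)\Sigma+\Sigma(\Lambda^{\mathsf T}-s)$. Hence, for any $n\times q$ matrix $C$, the function $Z(s)=I+C(s+\Lambda)^{-1}B$ satisfies
$$Z(s)Z(-s)^{\mathsf T}=I+X(s)+X(-s)^{\mathsf T},\qquad X(s)=C(s+\Lambda)^{-1}(B+\Sigma C^{\mathsf T}).\tag{11}$$
This is the familiar calculation for all-pass systems (Glover, 1984). Taking $C=-B^{\mathsf T}\Sigma^{-1}$ shows that $\Psi(u,s)\Psi(u,-s)^{\mathsf T}=I$.

Let $\beta=-B^{\mathsf T}\Sigma^{-1}B$, a symmetric matrix. We have $\partial_l\Sigma=B_lB_l^{\mathsf T}$ and $\partial_j\big[e^{su_j}(s+\Lambda)^{-1}B_j\big]=e^{su_j}B_j$. These give $\partial_l\Psi_{ij}=\beta_{il}\Psi_{lj}$ for $l\ne i$. Also, $M$ is invariant under $u\mapsto u+r\mathbf 1$, so $\sum_l\partial_l\Psi=s\Psi$. Together,
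$$\partial_l\Psi=(sE_l+\beta E_l-E_l\beta)\Psi.\tag{12}$$
Since $\beta E_l-E_l\beta$ is antisymmetric, the vector $G(s)=\Psi(u,s)^{\mathsf T}H$ satisfies
$$\partial_lG_j(s)=(s+\tfrac12)\,H_l\,\Psi_{lj}(u,s).\tag{13}$$

Now $z=G(0)$ and $T=G(\frac12)$. Put $\theta=\partial_sG(-\frac12)$. For a regular datum, (13) and the identity $\Psi(u,s)\Psi(u,-s)^{\mathsf T}=I$ give
$$\sum_j\frac{dp_j^2}{p_j}=\sum_lH_l^2\,du_l^2=\sum_jdT_j\otimes d\theta_j.$$
Thus the $\theta_j$ are local coordinates, and $Y_{T_j}=\partial/\partial\theta_j$. These fields commute. Shifting $u$ by $r\mathbf 1$ multiplies both $p$ and $T$ by $e^r$, so $T$ is homogeneous of degree one, and the fields project to commuting Fisher gradients. **This proves the converse in Theorem 4.** Note also that $\sum_jT_j=\|H\|^2=|p|$.

**Proof of Theorem 3.** Take $\rho=k+1$ and
$$\Lambda=\begin{pmatrix}\rho&-\omega\\ \omega&\rho\end{pmatrix},\qquad b_1=\dots=b_n=\begin{pmatrix}1\\0\end{pmatrix},$$
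with $\omega$ large. Write $y_i=e^{u_i}$. Then $B_i=y_i^\rho(\cos\omega u_i,\sin\omega u_i)^{\mathsf T}$, and integration gives
$$\Sigma=\Big(\sum_iy_i^{2\rho}\Big)\Big(\frac{I}{4\rho}+O(1/\omega)\Big).$$
All error bounds here are uniform in $y$. For real $s$ we have $\|(s+\Lambda)^{-1}\|\le1/\omega$. Define
$$R^\pm_{ij}(s)=(y_j/y_i)^{\pm1/2}M_{ij}=\delta_{ij}-(y_i^{\mp1/2}B_i)^{\mathsf T}\,\Sigma^{-1}(s+\Lambda)^{-1}\,(y_j^{\pm1/2}B_j).$$
Since $\rho-\frac12>k$, these matrices and their $s$-derivatives extend to $C^k$ functions of $y\in K$. They satisfy $R^\pm=I+O(1/\omega)$ and $\partial_sR^\pm=O(1/\omega)$.

Put $\eta=R^+(\frac12)\mathbf 1$ and $g(s)=R^-(s)^{\mathsf T}\eta$. Then $H_i=\sqrt{y_i}\,\eta_i$ and $G_j(s)=y_j^{s+1/2}g_j(s)$. Since $G(-\frac12)=\mathbf 1$,
$$p_j=y_j\,g_j(0)^2,\qquad T_j=y_j\,g_j(\tfrac12),\qquad e^{\theta_j}=y_j\,e^{g_j'(-1/2)}.$$
By (13), their derivatives with respect to $y_i$ are, respectively,
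$$g_j(0)\,\eta_iR^+_{ij}(0),\qquad \eta_iR^+_{ij}(\tfrac12),\qquad e^{g_j'(-1/2)}\,\eta_iR^+_{ij}(-\tfrac12).\tag{14}$$

So each of the maps $y\mapsto p$, $y\mapsto T$ and $y\mapsto e^\theta$ has Jacobian $I+O(1/\omega)$, and multiplies each coordinate by $1+O(1/\omega)$. For large $\omega$, each is injective on the convex set $K$. Each also maps every open face into itself by a proper local diffeomorphism, hence onto it. Thus all three are support-preserving $C^k$ diffeomorphisms of $K$.

It follows that the datum is regular, and that $p\mapsto T$ restricts to a $C^k$ diffeomorphism of $\Delta$. It is symmetric in the worlds and analytic in the interior. The learner therefore satisfies R. In the coordinates $e^\theta$, learning $A$ with confidence $t$ multiplies the entries indexed by $A$ by $e^t$, up to normalization. This gives O and the claim about full confidence.

Suppose the learner were Bayesian. Each $T_j$ vanishes on $K_j$ and $\sum T_j=|p|$, so linearity would force $T=p$. Comparing the first two expressions in (14) for $(i,j)=(2,1)$ gives
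$$B_2^{\mathsf T}\Sigma^{-1}\big[(\tfrac12+\Lambda)^{-1}-g_1(0)\Lambda^{-1}\big]B_1=0.$$
Fix $y_2,\dots,y_n>0$ and let $y_1\to0$. The row vector multiplying $B_1$ converges, while $B_1$ points in every direction infinitely often. So the limiting row is zero. But $B_2\ne0$, and the bracket is invertible for every real value of $g_1(0)$, because $\Lambda$ has no real eigenvalue. This is a contradiction. ∎

### A.5 The Representation Theorem

We return to the learner of A.1–A.3. Let $O=(o_1\ \cdots\ o_n)$, an orthogonal matrix.

**Lemma 9.** *For each $p\in K^\circ$, the matrix $J$ is a real rational function of $s$, with $J(s)J(-s)^{\mathsf T}=I$ and $J(\infty)=O$. It has no pole in the closed right half-plane or at $s=-\frac12$.*

*Proof.* Follow the $u_j$-line through $p$, with parameter $x=u_j$. As $x\to-\infty$, the coordinate $p_j$ is comparable to $e^x$, and the others stay bounded above and away from zero. Lemma 6 gives $\xi_j=e_j+O(p_j)$ and $\dot p=D\xi_j=O(p_j)$, so $\dot\xi_j=O(p_j)$. Hence $p_j^{-1/2}D^{1/2}\xi_j$ tends to $e_j$ with derivative $O(\sqrt{p_j})$. In particular, $o_j\to e_j$, and $\dot o_j$ is integrable near $-\infty$.

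Solve $\dot U=(\dot o_jo_j^{\mathsf T}-o_j\dot o_j^{\mathsf T})U$ with $U(-\infty)=I$. Then $U$ is orthogonal and $Ue_j=o_j$. The matrix $Q=\dot U^{\mathsf T}U$ is antisymmetric and integrable near $-\infty$. For $\operatorname{Re}s\ge0$, the vector $\zeta=U^{\mathsf T}w_j$ satisfies $\dot\zeta=-s(I-E_j)\zeta+Q\zeta$, so
$$\zeta(x)=e_j+\int_{-\infty}^x\big[E_j+e^{-s(x-x')}(I-E_j)\big](Q\zeta)(x')\,dx'.$$
Its Neumann series converges uniformly in these $s$. Since $E_jQe_j=0$, the first integral term tends to zero as $|s|\to\infty$, by the Riemann–Lebesgue lemma. The later terms do so by dominated convergence. Thus $J\to O$ as $|s|\to\infty$ in the closed right half-plane.

The matrix $J$ is real for real $s$ and unitary for imaginary $s$. So $J(s)J(-s)^{\mathsf T}=I$ for $|\operatorname{Re}s|<\frac12$. This identity continues $J$ meromorphically to $\mathbb C$, with limit $O$ at infinity. Hence $J$ is rational. It has no pole at $-\frac12$ because $a(\frac12)\ne0$. ∎

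**Proof of Theorem 4.** Write $|p|=\sum c_jF_j$. By Lemma 5, applied to each world, $c_j=1/F_j(e_j)>0$. Add $2\log c_j$ to $u_j$, leaving $J$ unchanged as a function of $p$. Then $\mathbf V(u,s)=J\operatorname{diag}(e^{su_j})$ solves (4), and
$$\mathbf V(u,0)=I,\qquad\mathbf V(u,\tfrac12)=D^{1/2}A\operatorname{diag}(c),\qquad \mathbf V(u,\tfrac12)\mathbf 1=\sqrt p.\tag{15}$$

We use the minimal realization theorem (Kailath, 1980, Ch. 6). A real rational matrix equal to $I$ at infinity can be written as $I+C(s+\Lambda)^{-1}B$ with real matrices, where $(\Lambda,B)$ is controllable, $(C,\Lambda)$ is observable, and the eigenvalues of $-\Lambda$ are its poles.

Apply this to $O^{\mathsf T}J$ at $u=0$, and let the $b_i$ be the columns of $B$. Controllability makes every $\Sigma(u)$ positive definite, so by Lemma 9 we have a datum. Equation (11) gives $X(s)+X(-s)^{\mathsf T}=0$. The two terms have their poles in opposite half-planes and vanish at infinity, so $X=0$. Observability then gives $C=-B^{\mathsf T}\Sigma^{-1}$. Thus $\mathbf V=O\Psi$ at $u=0$.

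By (4) and (12), $\mathbf V$ and $\Psi$ solve linear systems in $u$ whose coefficients are polynomial in $s$. Their transition matrices from $0$ to $u$ are therefore entire and invertible. So $\mathbf V\Psi^{-1}=JM^{-1}$ is entire in $s$ for every $u$. It tends to $O(u)$ at infinity, and hence equals $O(u)$.

Therefore $\Psi(u,s)^{\mathsf T}\Psi(u,\frac12)=\mathbf V(u,s)^{\mathsf T}\mathbf V(u,\frac12)$. By (15),
$$z=\sqrt p,\qquad T=\operatorname{diag}(c)A^{\mathsf T}p=(c_1F_1,\dots,c_nF_n).$$
The datum is regular by Lemma 6, and the $T_j$ span $\mathcal B$. The converse was proved in A.4. ∎
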